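\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ADV}{\mathrm{ADV}}
\newcommand{\MRC}{\textup{MRC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\txi}{\tilde\xi}

\title{Optimal Non-Clairvoyant Scheduling with Imperfect Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-clairvoyant scheduling on one machine with untrusted advice, for the total completion time. Benomar and Perchet recently found the best consistency $c(R)$ of a deterministic $R$-robust algorithm, and asked what can be guaranteed when the prediction is not exactly correct. We answer this question for every value of the error. If the inversion error of the predicted order is at most $x\cdot\OPT$, the best competitive ratio of a deterministic $R$-robust algorithm is exactly
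\[
\min\{2,\ c(R)+K(R)\,x\},\qquad\text{where}\qquad K(R)=\frac{R-c(R)}{R-2}.
\]
Their greedy algorithm meets the bound $c(R)+K(R)x$ for all $x$ simultaneously, and we obtain the complete three-way frontier of consistency, smoothness and robustness. The analysis extends from orders to arbitrary preemptive and adaptive policies. Any such policy can be made $R$-robust while its cost grows by a factor at most $\frac R{R-1}$, and its cost can at the same time be kept below $c(R)\OPT$ plus $\frac R{R-2}K(R)$ times its original excess over $\OPT$. Both constants are optimal. We also determine the consistency--robustness frontier for every fixed number of jobs, previously known only for two jobs, and show that making the Gittins policy $R$-robust costs a factor $1+\Theta(R^{-2})$ in expectation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In non-clairvoyant scheduling, one machine has to process $n$ jobs whose sizes $p_1,\dots,p_n$ are revealed only on completion. Preemption is free, and the cost is the sum of the completion times. With known sizes, Shortest Processing Time first (SPT) attains the optimum $\OPT$~\cite{Smi56}. With unknown sizes, Round-Robin pays at most $2\,\OPT$, and no algorithm has a smaller competitive ratio~\cite{MPT94}.

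A \emph{learning-augmented} algorithm~\cite{LV21,PSK18} tries to do better with the help of advice that may be wrong. It is judged by three criteria. Its \emph{consistency} is its competitive ratio under perfect advice, its \emph{robustness} is its competitive ratio under arbitrary advice, and its \emph{smoothness} is the rate at which the first guarantee degrades with the error. For a predicted order of the jobs, the standard error measure is the \emph{inversion error} $\eta$ of Lindermayr and Megow~\cite{LM22}, the sum of $|p_i-p_j|$ over the pairs that are ordered wrongly. Equivalently, $\eta=\ADV-\OPT$, where $\ADV$ is the cost of obeying the advice. The second form makes sense for any \emph{adviser}, such as a learned policy that preempts jobs and revises its plans. The usual way to make an adviser $R$-robust is to share the machine between it and Round-Robin, which guarantees a cost of at most $\frac R{R-2}\ADV$~\cite{PSK18,LM22}.

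The trade-off between the first two criteria, raised in~\cite{PSK18,WZ20}, was recently settled for deterministic algorithms. Benomar and Perchet~\cite{BP26} proved that the best consistency at robustness $R>2$ is
\begin{equation}\label{eq:cK}
c(R)=R-(R-2)K(R),\qquad\text{where}\qquad K(R)=\Big(1+\frac1R\Big)\Big(\frac{R^2}{(R+1)(R-2)}\Big)^{\frac2{R+2}},
\end{equation}
and that it is attained by a greedy algorithm, \emph{Maximal Robust Commitment} ($\MRC_R$). We have rewritten their formula in order to display $K(R)$. Li, Christianson and Li~\cite{LCL26} obtained the same lower bound independently. However, the guarantee $c(R)$ is lost as soon as one pair is misordered, and in some online problems every Pareto-optimal algorithm is \emph{brittle}: an arbitrarily small error drives it to its worst case~\cite{EADL24}. Benomar and Perchet asked whether $\MRC_R$ is smooth, whether any Pareto-optimal algorithm is, and what the best smoothness of such an algorithm is.

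\subsection{Contributions}\label{sec:contrib}

We answer these three questions. More generally, we determine the best competitive ratio of a deterministic algorithm as a function of both the robustness and the error. We also extend $\MRC_R$ to arbitrary advisers (Algorithm~\ref{alg:mrc}), where it becomes an optimal replacement for time sharing. Advisers are defined formally in Section~\ref{sec:prelim}.

\begin{theorem}[Upper bound]\label{thm:ub}
For every $R>2$, $\MRC_R$ is $R$-robust and satisfies the following on every instance.
\begin{enumerate}[label=(\alph*)]
\item With a predicted order, $\MRC_R\le c(R)\,\OPT+K(R)\,\eta$.
\item With any adviser, $\MRC_R\le c(R)\,\OPT+\frac R{R-2}K(R)\,\eta$ and $\MRC_R\le\frac R{R-1}\,\ADV$.
\end{enumerate}
\end{theorem}

The \emph{error curve} $f_A(x)$ of an algorithm $A$ is the supremum of $A/\OPT$ over the inputs with $\eta\le x\cdot\OPT$. If $A$ receives predicted sizes, $\eta$ refers to the order that they induce.

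\begin{theorem}[Lower bound]\label{thm:lb}
Let $R>2$, and let $A$ be deterministic and $R$-robust. In (a)--(c), $A$ receives a predicted order or predicted sizes.
\begin{enumerate}[label=(\alph*)]
\item For every $x\ge0$, $f_A(x)\ge\min\{2,\,c(R)+K(R)x\}$.
\item If $A$ is $c(R)$-consistent, then $f_A(x)\ge\min\{R,\,c(R)+K(R)x\}$ for every $x\ge0$.
\item If always $A\le c'\OPT+K'\eta$, with $c'<2$ and $K'\ge0$, then $c'\ge c(R)$ and $c'+(R-2)K'\ge R$.
\item If $A$ accepts arbitrary advisers and always $A\le c(R)\OPT+\mu\eta$, then $\mu\ge\frac R{R-2}K(R)$.
\end{enumerate}
\end{theorem}

The error curve of $\MRC_R$ is therefore the segment from $(0,c(R))$ to $(R-2,R)$, followed by the constant $R$. No Pareto-optimal algorithm is better at any error. Moreover, at every error for which some deterministic $R$-robust algorithm beats Round-Robin, $\MRC_R$ is the best one, although it is not told the error. The frontier of~\cite{BP26} is the case $x=0$.

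For example, $\MRC_3$ pays at most $1.156\,\OPT+1.845\,\eta$, against the bound $3\,\OPT+3\eta$ for time sharing. At this robustness, a predicted order improves on the ratio $2$ precisely when its error is below about $0.458\,\OPT$.

\begin{corollary}[Three-way frontier]\label{cor:three}
Let $R>2$, $c'<2$ and $K'\ge0$. Some deterministic algorithm with a predicted order always pays at most $\min\{R\cdot\OPT,\ c'\OPT+K'\eta\}$ if and only if
\[
c'\ge c(R)\qquad\text{and}\qquad c'+(R-2)K'\ge R .
\]
\end{corollary}

Necessity is Theorem~\ref{thm:lb}(c). Conversely, the two conditions place the non-decreasing line $c'+K'x$ above both ends of the segment, hence above the whole error curve of $\MRC_R$. Taking $c'=K'$ shows that the factor $\frac R{R-1}$ in Theorem~\ref{thm:ub}(b) is optimal.

These results are worst cases over the number of jobs. Wei and Zhang~\cite{WZ20} posed the consistency--robustness problem for a fixed $n$, and solved it for $n=2$. Li, Christianson and Li~\cite{LCL26} solved it within a factor $\frac32$ for all $n$. They conjectured that their lower bound, whose adversary interrupts a run on equal jobs at one of its completions, is tight. We show that this adversary is optimal, and give the frontier in closed form.

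\begin{theorem}[Fixed number of jobs]\label{thm:n}
Let $\frac{2n}{n+1}<R\le n$ and $k=\lfloor\frac{n+1}{R+1}\rfloor$. On instances with $n$ jobs, with a predicted order or predicted sizes, the best consistency of a deterministic $R$-robust algorithm is
\begin{equation}\label{eq:cn}
c_n(R)=R-\Big(R-1+\frac{(R+1)k}{n+1}\Big)\prod_{i=1}^k\Big(1-\frac R{(R-2)(n+1)+(R+2)i}\Big),
\end{equation}
and $\MRC_R$ attains it.
\end{theorem}

The two ends of this range of $R$ correspond to Round-Robin and to obeying the prediction.

Finally, a predictor may report its uncertainty by giving a distribution for each size. The benchmark is then the Gittins policy, which minimizes the expected cost for independent sizes~\cite{Sev74,Wei95}. A general adviser may lose a factor $1+\Theta(1/R)$ when it is made robust, but the Gittins policy loses quadratically less.

\begin{theorem}[Predicted distributions]\label{thm:git}
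Let $R>2$, and let the adviser be the Gittins policy for given finitely supported distributions. If the sizes are independent and have these distributions, then
\[
\E[\MRC_R]\le\Big(1+\frac{208}{(R-2)^2}\Big)\E[\ADV].
\]
\end{theorem}

The algorithm remains $R$-competitive on every instance, whether or not the distributions are right. We have not optimized the constant. The order $R^{-2}$ is optimal for deterministic algorithms, since point masses already force the factor $c(R)=1+R^{-2}+O(R^{-3})$.

\paragraph{Organization.} Section~\ref{sec:prelim} defines the model, Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:overview} outlines the analysis. Section~\ref{sec:discussion} lists open problems. Complete proofs are in the appendix.

\subsection{Technical overview}

\paragraph{Pricing the invariant.} We take from~\cite{BP26} the robustness invariant, the greedy rule that saturates it, and the decomposition of costs into layers of elapsed time. Their consistency proof needs the completed jobs to be the shortest ones, which fails under any error. We replace it by a Lagrangian argument. The algorithm departs from the advice only while the invariant is tight. We may therefore add the variation of the invariant to the cost, weighted by any price that changes only at tight times. The main step is to choose this price in hindsight, from the run itself, so that the desired inequality holds in each layer separately.

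\paragraph{A matching lower bound.} A discrete version of the same prices gives a certificate for equal jobs. The certificate also measures the value of slack that was spent before the first completion. Our adversary lets the algorithm spend some slack, and then lowers the sizes of the remaining jobs until the error has the prescribed value.

\paragraph{Convexity.} For correct orders, the pairs consisting of an instance and a robust schedule for it form a convex cone, and $\MRC_R$ is at least as good as every schedule in this cone. Hence the worst instance has equal jobs, which leads to Theorem~\ref{thm:n}.

\subsection{Related work}

\paragraph{Smoothness and brittleness.} The conflict between Pareto-optimality and smoothness was identified in~\cite{EADL24,BP25}. The closest analogue of Corollary~\ref{cor:three} is the triple frontier for one-max search of Benomar, Croissant, Perchet and Angelopoulos~\cite{BCPA25}. Optimal trade-offs against a black-box adviser have been studied for metrical task systems~\cite{CSW23}.

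\paragraph{Scheduling with predictions.} Error-dependent bounds are known for predicted sizes~\cite{PSK18,IKQP21}, orders~\cite{LM22}, partial predictions~\cite{BP24} and progress bars~\cite{BCLS25}. Robustness $O(\varepsilon^{-1/2})$ at consistency $1+\varepsilon$ is also obtained in~\cite{Ano26,LCL26,TLS26}, and~\cite{LCL26} includes a variant that tolerates small errors in the sizes. None of these guarantees lies on the frontier~\eqref{eq:cK}. Tu, Liu and Shen~\cite{TLS26} make arbitrary policies robust by bounding the ratios between elapsed times; at robustness $R$, this restriction forces a consistency of at least $1+4/R^2$. Randomized algorithms can combine policies by sampling jobs, up to an additive term that depends on the largest size~\cite{EKMM24,BCLS25}. A cone decomposition, applied to robustness rather than consistency, appears in~\cite{LCL26}.

\paragraph{Predicted distributions.} Moseley, Newman, Pruhs and Zhou~\cite{MNPZ25} modify the Gittins policy so that it tolerates small errors in the distributions. Their guarantee depends on the size of these errors, while ours bounds the competitive ratio on every instance.

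\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.} All jobs are present at time $0$ and have positive sizes. A schedule processes them at non-negative rates of sum at most $1$. We write $e_j(t)$ for the \emph{elapsed time} of job $j$, that is, the work done on it by time $t$, and $N(t)$ for the number of unfinished jobs. The cost paid by time $t$ is $F(t)=\int_0^tN=\sum_j\min(C_j,t)$, where $C_j$ is the completion time of $j$.

\paragraph{Advisers.} An \emph{adviser} is a finite list of \emph{requests} $(j,z)$, read as ``run job $j$ until its elapsed time is $z$''. The successive values of $z$ for a job $j$ increase and end with $p_j$. Serving the requests in order gives a schedule of cost $\ADV$, and $\eta=\ADV-\OPT$. In the run of an algorithm, a request $(j,z)$ is \emph{met} once $e_j\ge z$. The first unmet request is \emph{current}, and its job is the \emph{committed job}. The algorithm sees this job and the earlier requests, but neither the current $z$ nor the later requests. The list may depend on the instance in any way.

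A predicted order $\sigma$ is the adviser $(\sigma(1),p_{\sigma(1)}),\dots,(\sigma(n),p_{\sigma(n)})$. In Theorem~\ref{thm:lb}(a)--(c) and Theorem~\ref{thm:n}, the algorithm may see the whole prediction in advance. Any policy that runs one job at a time, preempts finitely often, and learns about jobs by processing them is also an adviser. It can be simulated online, since all the work that it does before the current request has already been done by the algorithm.

\paragraph{Layers.} Let $T(m)=\frac{m(m+1)}2$. The optimal cost for sizes $e\in\mathbb R_{\ge0}^n$ is
\begin{equation}\label{eq:phi}
\Phi(e)=\sum_je_j+\sum_{i<j}\min(e_i,e_j)=\int_0^\infty T\big(|\{j:e_j>s\}|\big)\,ds .
\end{equation}
The function $\Phi$ is monotone, concave and positively homogeneous, hence superadditive. A value $s$ of elapsed time is a \emph{layer}, and a job \emph{crosses} it when its elapsed time passes $s$. With $|e|=\sum_je_j$, we put
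\begin{equation}\label{eq:etabar}
\bar\eta(e)=\sum_{i<j}|e_i-e_j|=(n+1)|e|-2\Phi(e).
\end{equation}
Every order has inversion error at most $\bar\eta(p)$. Note also that $\Phi(e)\le\frac{n+1}2|e|$.

\paragraph{The frozen instance.} To \emph{freeze} a run at time $t$, give each unfinished job the size $e_j(t)+\delta$, for a small $\delta>0$. A predicted order or size vector is left unchanged. For an adviser, keep the requests before the current one, let the current one complete its job, and then complete the other jobs in SPT order. A deterministic algorithm has the same observations up to time $t$, so it pays at least $F(t)$, while the optimum tends to $\Phi(e(t))$ as $\delta\to0$. This is the argument of~\cite{WZ20,BP26}. It shows that every deterministic $R$-robust algorithm satisfies, along every run,
\begin{equation}\label{eq:inv}
D(t):=F(t)-R\,\Phi(e(t))\le0 .
\end{equation}
Conversely, \eqref{eq:inv} at the end of every run is $R$-robustness.

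\section{Maximal Robust Commitment with an adviser}\label{sec:algo}

Let $j$ be the committed job. The \emph{level} $\ell$ is the least elapsed time of the other unfinished jobs, the \emph{waiting jobs} are those of them that lie at the level, and $V$ is their number. By \eqref{eq:phi}, running $j$ alone, or sharing the machine among the waiting jobs while $j$ is above them, increases $\Phi$ at the respective rates
\[
\gamma_c=1+|\{i:e_i>e_j\}|,\qquad \gamma_r=1+|\{i\ne j:e_i>\ell\}|+\frac{V+1}2 .
\]
The counts include completed jobs. The algorithm gives $j$ the largest rate compatible with \eqref{eq:inv}. For a predicted order we always have $V=N-1$, and Algorithm~\ref{alg:mrc} is exactly the algorithm of~\cite{BP26}. For a general adviser, a preempted job is set aside until the level reaches it or the adviser returns to it.

\begin{algorithm}[ht]
\caption{$\MRC_R$ with an adviser}\label{alg:mrc}
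\While{some job is unfinished}{
 $j\gets$ the committed job\;
 \eIf{$D<0$ \textbf{or} $\gamma_c\ge N/R$}{
  run $j$ alone\tcp*{commit step}
 }{
  run $j$ at rate $a=\frac{\gamma_r-N/R}{\gamma_r-\gamma_c}$, each waiting job at rate $\frac{1-a}V$\tcp*{mixing step}
 }
 end the step when the current request is met, a job completes, $D$ rises to $0$, or a running job rises to the elapsed time of a job that is not running\;
}
\end{algorithm}

\section{Overview of the analysis}\label{sec:overview}

From now on we write $c=c(R)$ and $K=K(R)$. Since $K>1$, we have $c=2-(R-2)(K-1)<2$.

\subsection{The cost crossing by crossing}

Consider a layer that $m$ jobs have to cross, and let $N_i$ be the number of unfinished jobs at the $i$-th crossing. This crossing adds $N_i$ to $F$ and $i$ to $\Phi$, per unit of height. Under SPT it would cost $m-i+1$. When the committed job crosses, the adviser pays at least as much as the algorithm, so the excess $r_i=N_i-(m-i+1)$ is charged to $\eta$. The remaining crossings take place together, when the level passes the layer. Their excess is at most $(1-\xi)^2T(m)$, where $\xi$ is roughly the completed fraction of the jobs longer than the level. We call $\xi$ the \emph{position} of the mixing step.

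\subsection{The price of slack}

Let $\txi=\frac1{R+1}$ and $h(\xi)=\xi-\frac{R+1}2\xi^2$, as in~\cite{BP26}. On $[0,\txi]$ we define the \emph{price}
\begin{equation}\label{eq:pi}
\pi(\xi)=K\Big(1+\frac{R+2}{R-2}\,\xi\Big)^{-\frac2{R+2}}-1 .
\end{equation}
At time $t$ we charge $P(t)=\pi(\xi(t))$ per unit of increase of $D$, where $\xi(t)$ is the least position of a present or future mixing step, capped at $\txi$. The total charge is zero.

The function $\pi$ is chosen so that, on many equal jobs, every layer has excess cost plus charge $(c-1)T(m)$, whenever the level passes it. Under wrong advice a layer can be overcharged, because its $i$-th crossing may occur while $\xi(t)<\frac i{m+1}$. But then that crossing delays many jobs which SPT would have completed already, so $r_i$ is large. The convexity of $\pi$ shows that the overcharge is compensated by the fall of the price from $\pi(0)=K-1$ to $\pi(\xi(t))$. Only the jobs that the adviser has preempted escape this argument, and they account for the factor $\frac R{R-2}$.

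\subsection{The lower bound}

We run the algorithm on unit jobs up to a time $t_0$, and then lower every size to about $\max(e_j(t_0),z)$. The value $z=1$ gives the equal instance, and $z=0$ gives the frozen instance. On this whole family, every robust run costs at least $c\,\OPT+K\bar\eta$, up to lower-order terms. If the family contains an instance of relative error $x$, we are done. Otherwise the frozen instance has a smaller error. Its ratio is at least $2-o(1)$ when $t_0$ is small, and is $R-o(1)$ for a suitable $t_0$ when the algorithm is Pareto-optimal.

\section{Discussion}\label{sec:discussion}

For deterministic algorithms with a predicted order, the optimal guarantee is now known at every robustness and every error, and Pareto-optimality does not cause brittleness. We close with three questions.

\paragraph{The error curve of preemptive advisers.} For general advisers we found the optimal value and slope at $x=0$, and the optimal ratio to $\ADV$, but not the whole curve. By \eqref{eq:const} below, the curve of $\MRC_R$ lies between two lines through $(R-2,R)$, whose intercepts $c(R)$ and $1+\frac1{R^2-R-1}$ differ by $O(R^{-3})$. What is the optimal curve?

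\paragraph{Predicted distributions.} What is the best constant in Theorem~\ref{thm:git}, and what happens for correlated sizes?

\paragraph{Randomized algorithms.} Our lower bounds are for deterministic algorithms, and randomization is known to help at $x=0$ with predicted sizes~\cite{BP26}. How does the best randomized ratio depend on $x$?

\newpage
\appendix
\part*{Appendix: complete proofs}

Appendices~\ref{app:run} and~\ref{app:smooth} prove Theorem~\ref{thm:ub}. Appendices~\ref{app:lb}, \ref{app:n} and~\ref{app:git} prove Theorems~\ref{thm:lb}, \ref{thm:n} and~\ref{thm:git}, respectively.

\section{The run of \texorpdfstring{$\MRC_R$}{MRC}}\label{app:run}

In this section we only assume $R>\frac{2n}{n+1}$, so that $\frac NR<\frac{N+1}2$ for $1\le N\le n$.

\begin{lemma}[Structure and robustness]\label{lem:run}
The run consists of finitely many steps and never idles. Inside a mixing step, $e_j>\ell$ and $D=0$. At all times $D\le0$, so $\MRC_R$ is $R$-robust.
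\end{lemma}
\begin{proof}
Consider the start of a mixing step. Then $N\ge2$, and $e_j\ge\ell$, since otherwise $\gamma_c\ge N$. Call \emph{suspended} the $N-1-V$ unfinished jobs that are neither committed nor waiting. They lie above the level, so $\gamma_r\ge N-V+\frac{V+1}2>\frac NR>\gamma_c$, and $0<a<1$. If no suspended job has its elapsed time in $(\ell,e_j]$, then $\gamma_c\ge N-V$ and
\[
\frac{\gamma_c+V\gamma_r}{V+1}\ \ge\ N-\frac V2\ \ge\ \frac{N+1}2\ >\ \frac NR=a\gamma_c+(1-a)\gamma_r .
\]
Hence $a>\frac1{V+1}$, and $j$ runs faster than the waiting jobs. If some suspended job does lie in $(\ell,e_j]$, the step ends at the latest when the level reaches it. In both cases $e_j>\ell$ after the start of the step.

By \eqref{eq:phi}, $\Phi$ thus has slope $a\gamma_c+(1-a)\gamma_r=N/R$ in a mixing step, and $D$ is constant. In a commit step, $D$ has slope $N-R\gamma_c$. Either this slope is non-positive, or $D$ starts below $0$ and the step ends if $D$ reaches $0$. By induction, $D\le0$ throughout, and $D=0$ in mixing steps.

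Each step has positive and finite length. While one request is current, $e_j$ and $\ell$ are non-decreasing. When one of them rises to the elapsed time of a job that is not running, this value is a job size, or an elapsed time at the moment when the request became current. So such events are finitely many, as are completions and met requests. Between two of these events, $D$ rises to $0$ at most once, because a mixing step follows.
\end{proof}

Call a layer $s>0$ \emph{regular} if it is not the elapsed time of any job at the end of any step. All but finitely many layers are regular. Fix a regular layer, and let $m\ge1$ be the number of jobs of size larger than $s$. Each of them crosses $s$ inside a step. Let $t_1\le\dots\le t_m$ be the crossing times, and $N_i=N(t_i)$.

When the waiting jobs cross $s$, all other unfinished jobs are already above $s$. Hence, for some $u\le m$, the first $u$ crossings are made by committed jobs, and the other $m-u$ are made together at time $t_m$, in a mixing step. For $i\le u$, let
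\[
r_i=N_i-(m-i+1),\qquad w_i=\text{number of the first $i-1$ crossers that are unfinished at $t_i$}.
\]
Then $0\le w_i\le r_i$, and $w_i=0$ if the adviser is a predicted order. Put
\[
r=\sum_{i\le u}r_i,\qquad w=\sum_{i\le u}w_i,\qquad H=\frac{N_m(N_m-1)}2\,\one[u<m].
\]
All these quantities depend on $s$, and are $0$ above the largest size.

\begin{lemma}[Layer accounting]\label{lem:acc}
For every function $P$ that is constant on each step,
\begin{equation}\label{eq:PdD}
\MRC_R=\int_0^\infty\sum_{i\le m}N_i\,ds,\qquad \int P\,dD=\int_0^\infty\sum_{i\le m}P(t_i)(N_i-Ri)\,ds .
\end{equation}
Moreover $\sum_{i\le m}N_i\le T(m)+r+H$ in every regular layer, and $\int r\,ds\le\eta$.
\end{lemma}
\begin{proof}
The machine never idles, so $F$ grows by $N$ per unit of work done. By \eqref{eq:phi}, the $i$-th crossing of a layer increases the integrand of $\Phi$ by $T(i)-T(i-1)=i$. Changing variables from time to elapsed time, for each job and each step, gives \eqref{eq:PdD}.

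The last $m-u$ crossings exceed their share $T(m-u)$ of $T(m)$ by $\sum_{v=1}^{m-u}(N_m-v)\le H$. This gives the bound on $\sum_iN_i$.

In the same way $\ADV=\int\sum_iN_i'\,ds$, where $N_i'\ge m-i+1$ is the number of unfinished jobs at the $i$-th crossing of $s$ in the adviser's schedule. Let $i\le u$. The request that is current at $t_i$ is the one in which the adviser takes the committed job through $s$. All earlier requests are met, so every job that the adviser has taken through $s$ before has already crossed in the run. Conversely, the earlier crossings of the run were made by committed jobs, and belong to earlier requests. So this crossing is the $i$-th in both schedules. Every job that the adviser has completed before it is complete in the run, whence $N_i\le N_i'$. Therefore $\int r\,ds\le\int\sum_{i\le m}\big(N_i'-(m-i+1)\big)\,ds=\eta$.
\end{proof}

\section{Smoothness of \texorpdfstring{$\MRC_R$}{MRC}}\label{app:smooth}

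Throughout this section $R>2$. Recall that $h'(\xi)=1-(R+1)\xi$, which is positive exactly when $\xi<\txi$.

\subsection{The price function}

The function $\pi$ of \eqref{eq:pi} is decreasing and convex, with
\begin{equation}\label{eq:piprop}
\pi(0)=K-1,\qquad\pi(\txi)=\frac1R,\qquad \pi'(\xi)=-\frac{2(1+\pi(\xi))}{(R+2)\xi+R-2},\qquad |\pi'(0)|=\frac{2K}{R-2}.
\end{equation}

\begin{lemma}[Indifference]\label{lem:G}
Let $J(\xi)=2\int_0^\xi h\,|\pi'|$. For every $\xi\in[0,\txi]$,
\[
(1+\pi(\xi))(1-\xi)^2-(R-1)\pi(\xi)+J(\xi)=c-1,\qquad\text{and}\qquad \frac2R\,h(\txi)+J(\txi)=c-1 .
\]
\end{lemma}
\begin{proof}
At $\xi=0$ the first expression is $K-(R-1)(K-1)=c-1$. Its derivative is
\[
\pi'(\xi)\big[(1-\xi)^2-(R-1)-2h(\xi)\big]-2(1+\pi(\xi))(1-\xi).
\]
The bracket equals $-(1-\xi)\big((R+2)\xi+R-2\big)$, so the derivative vanishes by \eqref{eq:piprop}. The second identity is the first one at $\txi$, since $(1+\frac1R)(1-\txi)^2-\frac{R-1}R=\frac1{R(R+1)}=\frac2Rh(\txi)$.
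\end{proof}

\begin{lemma}[A discrete sum]\label{lem:sum}
Let $m\ge1$, $M=m+1$ and $\theta\in[0,\txi]$. Then $\sum_{1\le i\le\theta M}M\,h'(i/M)\le2\,T(m)\,h(\theta)$.
\end{lemma}
\begin{proof}
With $k=\lfloor\theta M\rfloor$, the sum is $M^2h(k/M)-\frac{R+1}2k$. Since $Mh(k/M)\le k$, it is at most $(M^2-M)\,h(k/M)\le2T(m)h(\theta)$.
\end{proof}

\subsection{Pricing the run}

Inside a mixing step $I$, the number $N$ of unfinished jobs and the number $Q$ of completed jobs of size larger than the level are constant. The \emph{position} of $I$ is
\[
x_I=\frac{Q+1}{Q+N+1}.
\]
For a time $t$ inside a step, consider the mixing steps that end after $t$. If there are none, let $P(t)=0$. Otherwise let $\xi(t)$ be the minimum of $\txi$ and of their positions, and let $P(t)=\pi(\xi(t))$. The function $P$ is non-increasing and at most $K-1$. It changes only at the ends of mixing steps, where $D=0$, and it vanishes after the last one. Since $D(0)=0$,
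\begin{equation}\label{eq:zero}
\int P\,dD=0 .
\end{equation}

\begin{lemma}[One layer]\label{lem:layer}
In every regular layer, with $P_i=P(t_i)$,
\[
H+\sum_{i\le m}P_i\,(N_i-Ri)\ \le\ (c-1)\,T(m)+(K-1)\,r+\frac{2K}{R-2}\,w .
\]
\end{lemma}
\begin{proof}
Let $M=m+1$ and $v_i=i/M$, and call the left side $L$.

\smallskip\noindent\textbf{Step 1: separating the last price.} We have $P_i=P_m$ for $i>u$, and $N_i-Ri=r_i+Mh'(v_i)$ for $i\le u$. By Lemma~\ref{lem:acc}, $\sum_{i\le m}(N_i-Ri)\le r+H-(R-1)T(m)$. Writing $P_i=P_m+(P_i-P_m)$, we get
\begin{equation}\label{eq:split}
L\le(1+P_m)H-(R-1)P_mT(m)+\sum_{i\le u}\Big[P_ir_i+(P_i-P_m)\,Mh'(v_i)\Big].
\end{equation}

\smallskip\noindent\textbf{Step 2: one crossing.} Let $B_i=(\pi(v_i)-P_m)^+Mh'(v_i)$ if $v_i<\txi$, and $B_i=0$ otherwise. We claim that, for $i\le u$,
\begin{equation}\label{eq:cross}
P_ir_i+(P_i-P_m)\,Mh'(v_i)\ \le\ (K-1)\,r_i+\frac{2K}{R-2}\,w_i+B_i .
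\end{equation}
Since $P_m\le P_i\le K-1$, this is immediate if $P_i=P_m$, if $v_i\ge\txi$, or if $\xi(t_i)\ge v_i$. So assume that $P_i>P_m$ and that $\xi:=\xi(t_i)<v_i<\txi$.

Then $\xi=x_I$ for a mixing step $I$ that ends after $t_i$. It ends before $t_m$, because $P_m<\pi(x_I)$. During $I$ the last crosser is unfinished and below $s$, so the level is below $s$. The $i-1-w_i$ earlier crossers that are complete at $t_i$ are therefore counted in the number $Q$ of $I$, and at most $N_i=M-i+r_i$ jobs are unfinished during $I$. Hence
\[
\xi\ \ge\ \frac{i-w_i}{M+r_i-w_i},\qquad\text{which gives}\qquad M(v_i-\xi)\le\xi r_i+w_i .
\]
As $\pi$ is convex and $0<h'(v_i)\le1$,
\[
\big(\pi(\xi)-\pi(v_i)\big)Mh'(v_i)\ \le\ |\pi'(\xi)|\,M(v_i-\xi)\ \le\ \xi\,|\pi'(\xi)|\,r_i+|\pi'(0)|\,w_i .
\]
Convexity also gives $\pi(\xi)+\xi|\pi'(\xi)|\le\pi(0)$. Since $P_i=\pi(\xi)$, these two inequalities and \eqref{eq:piprop} prove \eqref{eq:cross}.

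\smallskip\noindent\textbf{Step 3: summing.} It remains to show that
\begin{equation}\label{eq:rest}
(1+P_m)H-(R-1)P_mT(m)+\sum_{i\le m}B_i\ \le\ (c-1)T(m).
\end{equation}
Suppose first that $P_m>0$, and let $\zeta=\xi(t_m)$. For $v\le\txi$ we have $(\pi(v)-P_m)^+=\int_0^\zeta\one[v\le\theta]\,|\pi'(\theta)|\,d\theta$. By Lemma~\ref{lem:sum}, $\sum_iB_i\le T(m)J(\zeta)$. If $H>0$, then $t_m$ lies in a mixing step $I$ and the level at $t_m$ is $s$. In this case $m=Q+N_m$, so $1-x_I=N_m/M$, and
\[
H=\frac{N_m(N_m-1)}2\le\frac{N_m^2}2\cdot\frac m{m+1}=(1-x_I)^2\,T(m)\le(1-\zeta)^2\,T(m).
\]
This bound is also true if $H=0$. The first identity of Lemma~\ref{lem:G} now gives \eqref{eq:rest}.

If $P_m=0$, then $t_m$ is not in a mixing step, so $H=0$. Writing $\pi(v)=\frac1R+\int_0^{\txi}\one[v\le\theta]\,|\pi'(\theta)|\,d\theta$, Lemma~\ref{lem:sum} gives $\sum_iB_i\le T(m)\big(\frac2Rh(\txi)+J(\txi)\big)$. The second identity of Lemma~\ref{lem:G} gives \eqref{eq:rest}.
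\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Robustness is Lemma~\ref{lem:run}. By Lemma~\ref{lem:acc}, \eqref{eq:zero} and Lemma~\ref{lem:layer},
\[
\MRC_R\ \le\ \OPT+\int(r+H)\,ds+\int P\,dD\ \le\ c\,\OPT+K\int r\,ds+\frac{2K}{R-2}\int w\,ds .
\]
We have $\int w\,ds\le\int r\,ds\le\eta$, and $w=0$ for a predicted order. This proves (a) and the first bound in (b).

For the second bound, let $\lambda=\frac1{R^2-R-1}$. Use the constant price $\bar P=(R+1)\lambda$ until the end of the last mixing step, and the price $0$ afterwards. Then \eqref{eq:zero} and \eqref{eq:split} still hold. If $P_m=\bar P$, then $H\le T(m)$ gives
\[
L\le\big(1-(R-2)\bar P\big)T(m)+\bar Pr=\lambda T(m)+\bar Pr .
\]
If $P_m=0$, then $H=0$, and Lemma~\ref{lem:sum} gives $L\le2\bar P\,h(\txi)\,T(m)+\bar Pr=\lambda T(m)+\bar Pr$. Hence
\begin{equation}\label{eq:const}
\MRC_R\ \le\ (1+\lambda)\OPT+(1+\bar P)\,\eta\ =\ \frac{R^2\,\ADV-R\,\OPT}{R^2-R-1}.
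\end{equation}
Substituting $R\,\OPT\ge\MRC_R$ yields $(R^2-R)\,\MRC_R\le R^2\ADV$.
\end{proof}

\section{The lower bound}\label{app:lb}

\subsection{A certificate for nearly equal jobs}

Let $\frac{2n}{n+1}<R\le n$ and $k=\lfloor\frac{n+1}{R+1}\rfloor$, so that $1\le k<n$. As in~\cite{BP26}, let
\begin{equation}\label{eq:d}
d_i=\frac{R(n+i+1)}2-(n-i+1)=\frac{(R-2)(n+1)+(R+2)i}2 .
\end{equation}
Then $2d_i>R$ for $i\ge1$. Define discrete prices and multipliers by
\[
\pi_{k+1}=0,\qquad\pi_k=\frac{n-k+1}{2d_k},\qquad\pi_i=\pi_{i+1}+\frac{1+\pi_{i+1}}{d_i}\ \ (i<k),\qquad\nu_i=\pi_i-\pi_{i+1}>0 .
\]
The inequality $(R+1)k\le n+1$ is equivalent to $\nu_k\ge\frac1R$. We have
\[
2d_i+2=2d_{i+1}-R,\qquad R(n+1)-2n=2d_1-R,\qquad 2d_k(1+\pi_k)=(R-1)(n+1)+(R+1)k .
\]
Since $1+\pi_1=(1+\pi_k)\prod_{i<k}(1+1/d_i)$, these identities show that $c_n=c_n(R)$ in \eqref{eq:cn} satisfies
\begin{equation}\label{eq:cnpi}
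c_n=R-\Big(R-\frac{2n}{n+1}\Big)(1+\pi_1)=2K_n-R\pi_1,\qquad\text{where}\qquad K_n=\frac n{n+1}(1+\pi_1).
\end{equation}

For fixed $R>2$ and $n\to\infty$, we have $\pi_k=\frac1R+O(\frac1n)$. By \eqref{eq:piprop}, $\ln(1+1/d_i)$ is, up to $O(n^{-2})$, the decrease of $\ln(1+\pi)$ between $\frac i{n+1}$ and $\frac{i+1}{n+1}$. Summing, uniformly in $i\le k$,
\begin{equation}\label{eq:asym}
\pi_i=\pi\Big(\frac i{n+1}\Big)+O\Big(\frac1n\Big),\qquad K_n=K+O\Big(\frac1n\Big),\qquad c_n=c+O\Big(\frac1n\Big).
\end{equation}

\begin{lemma}[One layer of an arbitrary schedule]\label{lem:dual}
For integers $m_1\le\dots\le m_n$ with $i\le m_i\le n$, let
\begin{align*}
\Lambda(m)&=\sum_{i\le n}m_i+\sum_{i\le k}\nu_i\Big[\sum_{j<i}m_j+(n-i+1)m_i-R\,T(m_i)\Big],\\
\Gamma(m)&=\frac R2\sum_{i<k}\nu_i\,(m_i-i)(n-m_i)\ \ge\ 0 .
\end{align*}
Then $\Lambda(m)\ge c_nT(n)+\Gamma(m)$.
\end{lemma}
\begin{proof}
Write $m_i=i+v_i$ and expand $\Lambda(m)-\Lambda(1,2,\dots,n)$. For $i<k$, using $1+\pi_{i+1}=\nu_id_i$, the terms that contain $v_i$ add up to
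\[
(1+\pi_{i+1})v_i+\nu_iv_i\Big(n-i+1-\frac{R(2i+v_i+1)}2\Big)=\frac R2\,\nu_iv_i\,(n-m_i).
\]
Their sum over $i<k$ is $\Gamma(m)$. Let $v=v_k$. By monotonicity, $\sum_{i\ge k}v_i\ge T(v)$, so the remaining terms are at least
\[
v\Big[\frac{v+1}2+\nu_k\Big(n-k+1-\frac{R(2k+v+1)}2\Big)\Big].
\]
The bracket is non-increasing in $v$, as $\nu_k\ge\frac1R$, and it vanishes at $v=n-k$. Hence $\Lambda(m)\ge\Lambda(1,\dots,n)+\Gamma(m)$. For $m=(n,\dots,n)$ there is equality and $\Gamma(m)=0$. Therefore $\Lambda(1,\dots,n)=(1+\pi_1)n^2-R\pi_1T(n)$, which is $c_nT(n)$ by \eqref{eq:cnpi}.
\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
Consider any schedule for sizes $p_j=z+q_j$, with $z>0$ and $q_j\ge0$, and with completion times $C_1\le\dots\le C_n$ in increasing order. Suppose that at most $g$ jobs are complete at a time $t_0$, and that $e_j(t_0)\ge p_j-\delta$ whenever $q_j>0$, where $\delta\ge0$. Let $t_i=\max(C_i,t_0)$ and $m_i(s)=|\{j:e_j(t_i)>s\}|$. Then
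\[
\sum_iC_i+\sum_{i\le k}\nu_iD(t_i)\ \ge\ c_n\OPT+K_n\,\bar\eta(p)+\int_0^z\Gamma(m(s))\,ds-(1+\pi_1)(gt_0+n^2\delta).
\]
\end{lemma}
\begin{proof}
At most $g$ of the $t_i$ differ from $C_i$, each by at most $t_0$. So
\[
\sum_iC_i\ge\sum_it_i-gt_0,\qquad F(t_i)\ge\sum_{j<i}t_j+(n-i+1)t_i-gt_0 .
\]
Separating the layers above and below $z$,
\[
t_i\ge|q|-n\delta+\int_0^zm_i(s)\,ds,\qquad\Phi(e(t_i))\le\Phi(q)+\int_0^zT(m_i(s))\,ds .
\]
Since $\sum_i\nu_i=\pi_1$, the left side of the claim is at least
\[
(1+\pi_1)\,n|q|-R\pi_1\Phi(q)+\int_0^z\Lambda(m(s))\,ds-(1+\pi_1)(gt_0+n^2\delta).
\]
By \eqref{eq:etabar} and \eqref{eq:cnpi}, the first two terms add up to $K_n\bar\eta(q)+c_n\Phi(q)$. For $s<z$ we have $m_i(s)\ge i$, so Lemma~\ref{lem:dual} applies. Finally, $\bar\eta(q)=\bar\eta(p)$ and $\Phi(q)+zT(n)=\OPT$.
\end{proof}

For a deterministic $R$-robust algorithm the terms $D(t_i)$ are non-positive by \eqref{eq:inv}, so the right side is a lower bound on its cost.

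\subsection{Predicted orders and sizes}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)--(c)]
The prediction is always the identity order, or the sizes $(1,\dots,1)$. Run $A$ on $n$ unit jobs, with $n$ large. Let $t_0>0$ be a time at which at most $g\le n/2$ jobs are complete, let $e=e(t_0)$, and let $\rho=F(t_0)/\Phi(e)$. By \eqref{eq:inv}, $\Phi(e)>0$ and $\rho\le R$. For small $\delta>0$ and $z\in[\delta,1]$, consider the sizes
\[
p_j^z=\min\big\{1,\ \max\{e_j+\delta,\,z\}\big\}.
\]
Completed jobs keep their size, and the others have size larger than $e_j$. Thus the run is unchanged up to $t_0$, and Lemma~\ref{lem:cert} applies. Moreover $\frac n2t_0\le F(t_0)\le R\,\Phi(p^z)$, so $gt_0=O(g/n)\,\OPT$.

The ratio $\bar\eta(p^z)/\Phi(p^z)$ is continuous in $z$ and vanishes at $z=1$. If it equals $x$ for some $z$, that instance has $\eta\le x\,\OPT$, and we bound its cost by Lemma~\ref{lem:cert}. Otherwise the instance $z=\delta$ has $\eta\le x\,\OPT$, and its cost is at least $F(t_0)$. Letting $\delta\to0$ and using \eqref{eq:asym},
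\begin{equation}\label{eq:dich}
f_A(x)\ \ge\ \min\Big\{\rho,\ c+Kx-O\Big(\frac{1+x+g}n\Big)\Big\}.
\end{equation}

\emph{Part (a).} Take $t_0=\frac12$ and $g=0$. Then $F(t_0)=nt_0$ and $\Phi(e)\le\frac{n+1}2t_0$, so $\rho\ge\frac{2n}{n+1}$. Let $n\to\infty$ in \eqref{eq:dich}.

\emph{Part (b).} Apply Lemma~\ref{lem:cert} to the unit instance, with $t_0=\delta=0$. Since $A$ is $c$-consistent,
\[
\sum_{i\le k}\nu_i\,|D(C_i)|\le(c-c_n)\,T(n)=O(n).
\]
Let $g=2\lceil n^{2/3}\rceil<k$. For $i<k$ we have $\nu_i\ge1/d_i\ge1/(Rn)$. Hence some $i\in(g/2,g]$ has $|D(C_i)|=O(n^{4/3})$. On the other hand $F(C_i)\ge(n-g)\,i=\Omega(n^{5/3})$, so $F/\Phi=R-o(1)$ at time $C_i$. Choose $t_0$ slightly smaller than $C_i$. Fewer than $g$ jobs are then complete, and $\rho=R-o(1)$. Let $n\to\infty$ in \eqref{eq:dich}.

\emph{Part (c).} Part (a) at $x=0$ gives $c'\ge c$. Now freeze the run at $t_0=\frac12$. By \eqref{eq:etabar}, $\bar\eta(e)\le\frac{n+1}nF(t_0)-2\Phi(e)$, so $\rho\le c'+K'\big(\frac{n+1}n\rho-2\big)$. As $n\to\infty$, any limit point $\rho_\infty\in[2,R]$ of $\rho$ satisfies
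\[
0<2-c'\le(K'-1)(\rho_\infty-2).
\]
Hence $K'>1$ and $2-c'\le(K'-1)(R-2)$, which is the claim.
\end{proof}

\subsection{Preemptive advisers}

The adviser below starts many jobs before it completes any of them. The algorithm may react by running some of these jobs further than advised, so the common size $z$ is chosen in a way that makes this unprofitable.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(d)]
We may assume $\mu>0$. Implicit constants depend only on $R$ and $\mu$.

\smallskip\noindent\textbf{Step 1: $A$ keeps pace with the adviser.} Let $\tau(t)$ be the length of the adviser's schedule up to the end of the request that is current at time $t$. After freezing at $t$, the adviser has error at most $n\tau(t)$. Therefore
\[
N(t)\,t\ \le\ F(t)\ \le\ c\,\frac{n+1}2\,t+\mu n\,\tau(t).
\]
Since $c<2$, there is a constant $B$ such that, for large $n$, we have $t\le B\tau(t)$ whenever at most $\frac{2-c}4n$ jobs are complete.

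\smallskip\noindent\textbf{Step 2: the instance.} Fix a small $\xi>0$, let $n$ be large, and put $u=\lfloor\xi n\rfloor<k$. The adviser starts with the requests $(1,1),\dots,(u,1)$. Run $A$ on jobs of size larger than $Bu+1$. By Step~1, the first time $t_0$ at which these requests are all met satisfies $t_0\le Bu\le n/2$. Let $e=e(t_0)$, and for $z\ge2$ let
\[
E_z=\{j:e_j>z\},\qquad S(z)=\sum_j(e_j-z)^+,\qquad Y(z)=\tfrac12S(z)+\xi^3n .
\]
Let $Z=3+6\mu\ln(1/\xi)$. Some $z\in[2,Z]$, distinct from all the $e_j$, satisfies
\begin{equation}\label{eq:z}
\mu\,|E_z|\le Y(z).
\end{equation}
Otherwise $Y'=-\frac12|E_z|\le-Y/(2\mu)$ almost everywhere on $[2,Z]$. As $Y(2)\le n$, this would give $Y(Z)<\xi^3n$, which is impossible.

Fix such a $z$. Let $p_j=e_j+\frac1n$ for $j\in E_z$, and $p_j=z$ otherwise. Continue the list with the requests $(j,p_j)$ in SPT order, breaking ties by index. The run is unchanged up to $t_0$. The unit of work that the adviser does in advance on a job $j\le u$ delays each job that precedes $j$ in this order, so $\eta\le\frac{u^2}2+n|E_z|$.

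Since $|E_z|\le n/2$, we have $\bar\eta(p)\ge\frac n2S(z)$. Also $K_n\ge1$ for large $n$, and $(c-c_n)\OPT=O(Zn)$. We compare the guarantee of $A$ with Lemma~\ref{lem:cert}, for $g=0$ and $\delta=\frac1n$. By \eqref{eq:z}, the terms in $S(z)$ cancel, and
\begin{equation}\label{eq:gap}
\mu\,\frac{u^2}2\ \ge\ \int_0^1\Gamma(m(s))\,ds-\xi^3n^2-O(Zn).
\end{equation}

\smallskip\noindent\textbf{Step 3: the gap.} Before time $C_u$, the current request is among the first $2u$, so $\tau\le u(1+Z)$. Step~1 gives $C_u=O(\xi Zn)$. For $s<1$ and $i\le u$ we have $u\le m_i(s)\le m_u(s)$, and $\int_0^1m_u(s)\,ds\le C_u$. By \eqref{eq:d} and \eqref{eq:asym}, $\nu_i\ge(1-O(\xi))\frac{2K}{(R-2)n}$ for $i\le u$. Hence
\[
\int_0^1\Gamma(m(s))\,ds\ \ge\ \frac R2\,(n-C_u)\sum_{i\le u}\nu_i\,(u-i)\ \ge\ \big(1-O(\xi Z)\big)\,\frac{RK}{R-2}\cdot\frac{u(u-1)}2 .
\]
Insert this in \eqref{eq:gap}, divide by $u^2/2$, and let $n\to\infty$. We get $\mu\ge(1-O(\xi Z))\frac{RK}{R-2}-2\xi$. Finally let $\xi\to0$, so that $\xi Z\to0$.
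\end{proof}

\section{A fixed number of jobs}\label{app:n}

The lower bound of Theorem~\ref{thm:n} is Lemma~\ref{lem:cert} on $n$ unit jobs, with $t_0=\delta=0$. Indeed, freezing does not change the number of jobs, so \eqref{eq:inv} holds.

For the upper bound, let $0\le p_1\le\dots\le p_n$. A \emph{plan} for $p$ is a sequence $0=\ell_0\le\ell_1\le\dots\le\ell_n$ with $\ell_i\le p_i$, where $\ell_i$ stands for the level at the $i$-th completion. Put $\hat D_0=0$ and
\[
\hat C_i=\sum_{j\le i}p_j+(n-i)\ell_i,\qquad \hat D_i=\sum_{j<i}\hat C_j+(n-i+1)\hat C_i-R\,\Phi(p_1,\dots,p_i,\ell_i,\dots,\ell_i).
\]
The plan is \emph{feasible} if all $\hat D_i\le0$, and its \emph{cost} is $\sum_i\hat C_i$. The cost is linear in $(p,\ell)$. Since $\Phi$ is superadditive and homogeneous, the feasible pairs $(p,\ell)$ form a convex cone.

\begin{lemma}[Comparison with a plan]\label{lem:plan}
On a correct order, $\MRC_R$ pays at most the cost of any feasible plan.
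\end{lemma}
\begin{proof}
With a predicted order no job is suspended, so the committed job runs faster than the waiting jobs (proof of Lemma~\ref{lem:run}). On a correct order the jobs thus complete in the order $1,\dots,n$. We show by induction on $i<n$ that the level at time $C_i$ is at most $\ell_i$. This gives $C_i\le\hat C_i$, and $C_n=\hat C_n$ holds in any case.

If the claim first fails at $i$, there is a time inside a mixing step at which job $i$ is committed, the level is some $\ell>\ell_i$, and $e_i=z\in[\ell,p_i]$. With $N=n-i+1$, define
\[
\Delta(z,\ell)=\sum_{j<i}\hat C_j+N\Big(\sum_{j<i}p_j+z+(N-1)\ell\Big)-R\,\Phi(p_1,\dots,p_{i-1},z,\ell,\dots,\ell).
\]
By the induction hypothesis, $\Delta(z,\ell)\ge D=0$ at that time.

By \eqref{eq:phi}, the function $v\mapsto\Delta(v,v)$ has slope at most $N^2-R\,T(N)<0$. On $[0,p_i]$, the function $v\mapsto\Delta(p_i,v)$ has slope at most $(N-1)\big(N-R\frac{N+2}2\big)<0$. Hence
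\[
\Delta(\ell,\ell)<\Delta(\ell_{i-1},\ell_{i-1})=\hat D_{i-1}\le0,\qquad\Delta(p_i,\ell)<\Delta(p_i,\ell_i)=\hat D_i\le0 .
\]
As $\Delta$ is convex in $z$, we get $\Delta(z,\ell)<0$, a contradiction.
\end{proof}

For $1\le m\le n$, define $c_m$ by \eqref{eq:cn} with $m$ in place of $n$. If $m<R$, the product is empty and $c_m=1$.

\begin{lemma}[Equal jobs]\label{lem:equal}
For $m\le n$, the instance of $m$ unit jobs has a feasible plan of cost $c_mT(m)$.
\end{lemma}
\begin{proof}
Take $k<m$ and $d_i>R/2$ as in Appendix~\ref{app:lb}, with $m$ in place of $n$. Raising first job $i$ from $\ell_{i-1}$ to $1$, and then the later jobs from $\ell_{i-1}$ to $\ell_i$, we find
\[
\hat D_i-\hat D_{i-1}=(1-\ell_{i-1})\big(m+1-(R+1)i\big)-(m-i)\,d_i\,(\ell_i-\ell_{i-1}).
\]
For $i\le k$, choose $\ell_i$ so that this difference vanishes. This amounts to
\[
(m-i)(1-\ell_i)=\Big(1-\frac R{2d_i}\Big)(m-i+1)(1-\ell_{i-1}).
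\]
The two displays give $\ell_{i-1}\le\ell_i<1$. For $i>k$ let $\ell_i=\ell_k$, so that $\hat D_i$ decreases. The plan is feasible, and its cost is
\[
R\,T(m)+\hat D_m=R\,T(m)-(m-k)(1-\ell_k)\,\frac{(R-1)(m+1)+(R+1)k}2 .
\]
Since $(m-k)(1-\ell_k)=m\prod_{i\le k}\big(1-\frac R{2d_i}\big)$, this is $c_mT(m)$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
For $m\le n$, we have $c_m\le c_n$.
\end{lemma}
\begin{proof}
For real $M\in[2,n+1]$, put $k=\lfloor\frac M{R+1}\rfloor$, $\alpha=(R-2)M$, $\beta=R+2$ and
\[
G(M)=\Big(R-1+\frac{(R+1)k}M\Big)\prod_{i=1}^k\Big(1-\frac R{\alpha+\beta i}\Big).
\]
All factors are positive, and $c_m=R-G(m+1)$. At $M=(R+1)k$ we have $\alpha+\beta k=R^2k$. The first and last factors then have product $R-\frac1k$, which is the first factor for $k-1$. So $G$ is continuous, and it suffices to show that it is non-increasing for fixed $k$.

If $R\le2$, each factor is non-increasing. Let $R>2$. Using $(\alpha+\beta i)(\alpha+\beta i-R)\ge(\alpha+1+\beta i)(\alpha+1+\beta(i-1))$ and telescoping, the logarithmic derivative of the product is
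\[
\sum_{i\le k}\frac{R(R-2)}{(\alpha+\beta i)(\alpha+\beta i-R)}\ \le\ \frac{R(R-2)k}{(\alpha+1)(\alpha+1+\beta k)}\ \le\ \frac{Rk}{M(\alpha+2+\beta k)} .
\]
That of the first factor is $-\frac{(R+1)k}{M((R-1)M+(R+1)k)}$. Their sum is non-positive, because
\[
(R+1)(\alpha+2+\beta k)-R\big((R-1)M+(R+1)k\big)=2\big((R+1)(k+1)-M\big)>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:n}]
Let $\chi_m$ consist of $n-m$ zeros followed by $m$ ones. A sorted instance can be written $p=\sum_ma_m\chi_m$ with $a_m\ge0$, and then $\OPT=\sum_ma_mT(m)$. The plan of Lemma~\ref{lem:equal}, preceded by $n-m$ zeros, is feasible for $\chi_m$ and has the same cost. The combination of these plans with coefficients $a_m$ is feasible for $p$. By Lemmas~\ref{lem:plan} and~\ref{lem:mono}, $\MRC_R\le\sum_ma_mc_mT(m)\le c_n\OPT$.
\end{proof}

\section{The Gittins policy as adviser}\label{app:git}

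Let $R>2$ and $\rho=\frac{R-2}2$. Write $e^*(\tau)$ and $F^*(\tau)$ for the elapsed times and the cost paid by time $\tau$ in the adviser's own schedule. We first bound the loss of $\MRC_R$ by the amount by which the adviser violates an invariant.

\begin{lemma}[Loss and violation]\label{lem:viol}
For every adviser, $\MRC_R\le\ADV+\frac1\rho\sup_\tau\big(F^*(\tau)-\rho\,\Phi(e^*(\tau))\big)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:acc}, $\MRC_R\le\ADV+\int H\,ds$. If there is no mixing step, then $H=0$. Otherwise let $t$ be the end of the last one, let $e=e(t)$, and let $\tau$ be the last time of the adviser's schedule with $e^*(\tau)\le e$.

Every layer crossed by waiting jobs has been crossed by all its $m$ jobs by time $t$. Thus $\int H\,ds\le\Phi(e)$, and the crossings by waiting jobs, which cost at most $m^2\le2T(m)$ per layer, cost at most $2\Phi(e)$ in total. Each crossing by a committed job before $t$ is made by the adviser before $\tau$, at no smaller cost (proof of Lemma~\ref{lem:acc}). Hence $R\,\Phi(e)=F(t)\le F^*(\tau)+2\Phi(e)$. This gives $\rho\,\Phi(e)\le F^*(\tau)-\rho\,\Phi(e)\le F^*(\tau)-\rho\,\Phi(e^*(\tau))$.
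\end{proof}

\paragraph{The policy.} Each job $j$ is cut into consecutive \emph{blocks}, starting from elapsed time $0$. The block that starts at $a$ ends at a support point $b>a$ that minimizes
\[
\frac{\E[\min(p_j,b)-a\mid p_j>a]}{\Prob(p_j\le b\mid p_j>a)},
\]
and this minimum is its \emph{rank}. By minimality, the ranks are non-decreasing along a job. The Gittins policy serves all blocks in a fixed order of non-decreasing rank, compatible with their order within each job, and drops a job when it completes. Jobs that outlast their predicted support are finished at the end.

Every initial part of a block has ratio at least its rank, so every final part has ratio at most its rank. That is, for a point $v\in[a,b)$ of a block of rank $y$,
\begin{equation}\label{eq:suffix}
\E[\min(p_j,b)-v\mid p_j>v]\ \le\ y\,\Prob(p_j\le b\mid p_j>v),\qquad\text{with equality at }v=a .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:git}]
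\noindent\textbf{Step 1: the cost of the policy.} Let $y_j$ be the rank of the block in which $j$ completes. A block costs its duration times the number $N$ of jobs that are unfinished when it starts. By independence and the equality in \eqref{eq:suffix}, its expected cost is unchanged if we charge instead $N$ times its rank when the job completes in it, and $0$ otherwise. Jobs complete in non-decreasing order of $y_j$, so $\E[\ADV]=\E[\Phi(y)]$.

\smallskip\noindent\textbf{Step 2: phases.} For $\theta\in\{2^i:i\in\mathbb Z\}$, \emph{phase} $\theta$ consists of the blocks with rank in $(\theta/2,\theta]$. It starts with $N_\theta=|\{j:y_j>\theta/2\}|$ unfinished jobs. Let $e^\theta(\tau)$ be the vector of work done in this phase up to time $\tau$. By superadditivity,
\[
\sup_\tau\big(F^*(\tau)-\rho\,\Phi(e^*(\tau))\big)\le\sum_\theta Z_\theta,\qquad\text{where}\qquad Z_\theta=\sup_\tau\big(N_\theta\,|e^\theta(\tau)|-\rho\,\Phi(e^\theta(\tau))\big).
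\]

\smallskip\noindent\textbf{Step 3: one phase.} Condition on the set of jobs that are unfinished at the start of the phase. If $N_\theta\le\rho$, then $Z_\theta=0$, because $\Phi(e)\ge|e|$. Assume $N_\theta>\rho$.

Let $X_j$ be the total work that $j$ receives in the phase. These variables are bounded and independent. Summing \eqref{eq:suffix} over the remaining blocks of $j$ in the phase gives $\E[(X_j-v)^+]\le\theta\,\Prob(X_j>v)$ for all $v\ge0$. If $\Prob(X_j>\theta)>0$, the same inequality holds for a variable $W$ distributed as $X_j-\theta$ given $X_j>\theta$. Therefore
\[
\E\,\mathrm e^{W/2\theta}=1+\frac{\E W}{2\theta}+\frac1{4\theta^2}\int_0^\infty\mathrm e^{v/2\theta}\,\E[(W-v)^+]\,dv\ \le\ \frac32+\frac12\big(\E\,\mathrm e^{W/2\theta}-1\big),
\]
and $\E\,\mathrm e^{W/2\theta}\le2<\mathrm e$. So the variables $U_j=(X_j-3\theta)\,\one[X_j>\theta]$ satisfy $\E\,\mathrm e^{U_j/2\theta}\le1$.

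The order of the blocks fixes in advance the order in which the jobs would exceed work $\theta$ in the phase. Let $U\ge0$ be the largest partial sum of the $U_j$ in this order. The maximal inequality for non-negative supermartingales gives $\Prob(U\ge v)\le\mathrm e^{-v/2\theta}$, so $\E U\le2\theta$.

At any time, let $L=\sum_j\min(e^\theta_j,\theta)$. At most $L/\theta$ jobs have $e_j^\theta>\theta$, and they are the first jobs with $X_j>\theta$ in the above order. Each of them has received at most $U_j+2\theta$ work beyond $\theta$, so $|e^\theta|\le3L+U$. By \eqref{eq:phi} and the Cauchy--Schwarz inequality on $[0,\theta]$, $\Phi(e^\theta)\ge L^2/(2\theta)$. Maximizing over $L$, and using $N_\theta>\rho$,
\[
Z_\theta\le N_\theta U+\frac{9\,\theta N_\theta^2}{2\rho},\qquad\text{hence}\qquad\E Z_\theta\le\frac{13\,\theta N_\theta^2}{2\rho}.
\]

\smallskip\noindent\textbf{Step 4: summing.} The layers between $\theta/4$ and $\theta/2$ contribute at least $\theta N_\theta^2/8$ to $\Phi(y)$. So $\sum_\theta\theta N_\theta^2\le8\,\Phi(y)$. Removing the conditioning, $\sum_\theta\E Z_\theta\le\frac{52}\rho\,\E[\ADV]$. By Lemma~\ref{lem:viol}, $\E[\MRC_R]\le\big(1+\frac{52}{\rho^2}\big)\E[\ADV]$, which is the claim.
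\end{proof}

\end{document}
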